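# Settling the Depth of Certified Neural Networks: Universal Approximation Takes Exactly Three Hidden Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Every continuous function can be approximated by a network whose interval bounds are nearly tight on all input boxes. The depth this requires has remained open. Published ReLU constructions use six hidden layers or a number that grows with the dimension, while the known obstruction concerns one hidden layer.

We show that the answer is three. Interval propagation through non-positive weights is a monotone network with alternating saturation sides, and this yields a three-layer construction for every monotone saturating activation.

Our main result is the matching lower bound. With at least two inputs, two hidden layers cannot certifiably approximate one explicit Lipschitz function. This holds for any width, any weights and any continuous activations, even under the optimal single-neuron convex relaxation.

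For ReLU and other convex activations, the failure occurs already with one input and is unbounded. The length of the certified output interval is at least a universal constant times the total variation of the network along any segment of the input box.

## 1. Introduction

A certifier takes a network and a box of inputs, and returns an interval containing all the corresponding outputs. The most scalable certifiers relax one neuron at a time. They range from interval bound propagation (IBP) (Mirman et al., 2018; Gowal et al., 2018) to the optimal single-neuron relaxation (Salman et al., 2019). Their answer depends on how the network computes its function, so classical universal approximation does not tell us which architectures can be both accurate and certifiable.

Baader et al. (2020) proved a certified universal approximation theorem and left the architectural requirements for future work. We determine the most basic of these, the depth. One hidden layer suffices for ordinary approximation. How many are needed when the approximation must also be certified?

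Our starting point comes from monotone networks. Sartor, Sinigaglia and Susto (2025) showed that an activation saturating on one side can intersect sets in a single layer, provided that consecutive layers saturate on opposite sides. They also showed that non-positive weights create this alternation automatically. An IBP bound is a monotone function of the input box, even when the network is not monotone. Their mechanism therefore applies to certified approximation of arbitrary functions.

We make three contributions.

1. Three hidden layers are universal under IBP for every continuous, non-constant, monotone activation that saturates on at least one side.
2. In dimension $d\ge2$, two hidden layers are not universal under the optimal single-neuron relaxation. The result allows skip connections and a different continuous activation at every neuron.
3. For convex activations and every $d\ge1$, two hidden layers are, in the worst case, no better than a constant network. This remains true for a tighter relaxation that sees the whole input vector of each neuron.

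The resulting minimal depths are listed below. The certifiers $\Delta$ and $\star$ are defined in Section 3.

| Activation | Dimension | Certifier | Hidden layers |
|---|---|---|---|
| ReLU, softplus, ELU with $\alpha\le1$ | $d\ge1$ | any between IBP and $\star$ | exactly 3 |
| Monotone and saturating; also GELU, SiLU | $d\ge2$ | any between IBP and $\Delta$ | exactly 3 |
| Monotone and bounded | $d=1$ | IBP | exactly 2 |

## 2. Related work

Earlier results on certified expressivity are either constructions or impossibility theorems. We improve both until they meet.

### 2.1 Constructions

Baader et al. (2020) slice the target into levels and cover each level with grid boxes. Their ReLU network has depth of order $\log d$.

Wang et al. (2022) implement this scheme with three nested squashing functions. For bounded activations this already gives three hidden layers. For ReLU-like activations they build each squashing function as $\sigma(1-\sigma(-x))$, which gives six hidden layers as written.

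We keep the slicing scheme and replace the squashing functions with the one-sided gates of Sartor et al. (2025). Those gates extend the threshold construction of Mikulincer and Reichman (2022). Neither of these two papers studies the tightness of certifiers.

### 2.2 Impossibility results

Mirman et al. (2022) show that one-hidden-layer ReLU networks cannot be IBP-certified on certain alternating data sets. To our knowledge, this is the best previous depth lower bound. Their introduction attributes a two-hidden-layer approximation result to Wang et al. If every layer of non-linearities is counted and all boxes are considered, our theorem rules such a result out for $d\ge2$.

Mirman et al. (2022) and Baader et al. (2024) also prove that some piecewise linear functions have no *exactly* certified ReLU representation, under IBP and the triangle relaxation respectively. These results hold at every depth, including depths at which approximation is possible. They therefore do not locate the depth threshold.

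Some restriction on the certifier is necessary. Unrestricted multi-neuron relaxations certify all univariate piecewise linear functions with one hidden layer (Baader et al., 2024). Mao et al. (2026) study such relaxations in higher dimension.

## 3. Certified MLP

A *box* is a product of compact intervals, possibly degenerate. A *network with $L$ hidden layers* computes

$$y^{(0)}=x,\qquad y^{(l)}=(y^{(l-1)},h^{(l)}),\qquad h^{(l)}_i=\sigma^{(l)}_i\big(z^{(l)}_i(y^{(l-1)})\big),\qquad N(x)=z^{\rm out}(y^{(L)}).$$

The maps $z$ are affine, and the activations are continuous functions on $\mathbb R$. Layers may be empty, so shallower networks are included. We call the network an *MLP* if it uses a single activation and each affine map reads only the preceding layer.

Given a box $B$, a certifier starts from $P_0(B)=B$ and builds compact convex sets

$$P_l(B)=\{(y,h):\ y\in P_{l-1}(B),\ \ s_i^-(y)\le h_i\le s_i^+(y)\text{ for all }i\}.$$

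Let $J_i=z_i(P_{l-1}(B))$. We consider three choices of the bounding functions.

- **IBP.** The functions $s_i^-$ and $s_i^+$ are the constants $\min_{J_i}\sigma_i$ and $\max_{J_i}\sigma_i$.
- **$\Delta$.** They are the convex and concave envelopes of $\sigma_i$ on $J_i$, evaluated at $z_i(y)$.
- **$\star$.** They are the convex and concave envelopes of $\sigma_i\circ z_i$ on the whole set $P_{l-1}(B)$.

The *certificate* of a certifier $R$ is the interval $N^R(B)=z^{\rm out}(P_L(B))$. Envelopes are the tightest convex and concave bounds, and they can only tighten when the domain shrinks. Induction over the layers therefore gives

$$N(B)\subseteq N^\star(B)\subseteq N^\Delta(B)\subseteq N^{\rm IBP}(B).$$

For the same reason, $B\subseteq B'$ implies $P_l(B)\subseteq P_l(B')$.

The certifier $\Delta$ is the optimal single-neuron relaxation of Salman et al. (2019). For ReLU it is the triangle LP, with all intermediate bounds also computed by LP. It is at least as tight as CROWN (Zhang et al., 2018) and DeepPoly (Singh et al., 2019). The certifier $\star$ is also at least as tight as the relaxation of Tjandraatmadja et al. (2020).

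**Definition 3.1.** Let $f$ be continuous on a box $X$. A network $N$ is an *$R$-certified $\varepsilon$-approximation* of $f$ if

$$N^R(B)\subseteq\Big[\min_Bf-\varepsilon,\ \max_Bf+\varepsilon\Big]\qquad\text{for every box }B\subseteq X.$$

Taking $B$ to be a point gives $|N-f|\le\varepsilon$. Since $N(B)\subseteq N^R(B)$, both endpoints of every certificate are then within $\varepsilon$ of the corresponding extrema of $f$. This is the guarantee of Baader et al. (2020) and Wang et al. (2022).

### 3.1 Interval propagation as a monotone network

Let $\sigma$ be non-decreasing, and let $\sigma'(z)=-\sigma(-z)$ be its point reflection. Consider an MLP layer with weights $W\le0$. IBP updates the pre-activation bounds $[\underline z,\overline z]$ by

$$\overline z^{\,\rm next}=|W|\,\sigma'(-\underline z)+b,\qquad -\underline z^{\,\rm next}=|W|\,\sigma(\overline z)-b.$$

Across consecutive layers of this kind, IBP splits into two networks with non-negative weights, each alternating between $\sigma$ and $\sigma'$. These are the two alternation patterns of Sartor et al. (2025).

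Their interpolation theorem cannot be applied directly, because our two networks share their weights and must be accurate on infinitely many boxes. We will use their saturation mechanism to control both endpoints together.

### 3.2 Universal approximation with three hidden layers

An activation *saturates* if it has a finite limit at $-\infty$ or at $+\infty$.

**Theorem 3.2.** Let $X\subset\mathbb R^d$ be a box with non-empty interior.

**(a)** Let $\sigma$ be continuous, non-decreasing, non-constant and saturating. For every continuous $f:X\to\mathbb R$ and every $\varepsilon>0$, some MLP with activation $\sigma$ and three hidden layers is an IBP-certified $\varepsilon$-approximation of $f$.

**(b)** If $d\ge2$, there is a Lipschitz function $f:X\to[0,1]$ such that no network with two hidden layers is a $\Delta$-certified $\varepsilon$-approximation of $f$ for any $\varepsilon<1/98$.

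We prove (a) here and (b) in Section 3.3.

Reflections, shifts and rescalings of the activation can be absorbed into the adjacent affine maps without changing any certificate. We may thus assume that $\sigma(-\infty)=0$ and $\sigma(0)=1$. Write $[h]$ for the IBP interval of a neuron $h$. All these intervals lie in $[0,\infty)$.

We begin with an interval version of the intersection lemma of Sartor et al.

**Lemma 3.3.** For every $\eta>0$ and $m\ge1$ there are $\lambda>0$ and $\eta'\in(0,\frac12]$ with the following property. If $q=\sigma(-\lambda\sum_i h_i)$ has at most $m$ input neurons, then $[q]\subseteq[0,1]$, and:

- if some $[h_i]\subseteq[\frac12,\infty)$, then $[q]\subseteq[0,\eta]$;
- if every $[h_i]\subseteq[0,\eta']$, then $[q]\subseteq[1-\eta,1]$.

*Proof.* The pre-activation interval always lies in $(-\infty,0]$. In the first case it lies in $(-\infty,-\lambda/2]$, and in the second it lies in $[-\lambda m\eta',0]$. Choose $\lambda$ with $\sigma(-\lambda/2)\le\eta$. Then use continuity to choose $\eta'$ with $\sigma(-\lambda m\eta')\ge1-\eta$. ∎

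*Proof of Theorem 3.2(a).* Rescale so that $X=[0,1]^d$. We may assume that $f$ is not constant. Choose $\delta=1/n$ such that $f$ changes by at most $\varepsilon/2$ over $\ell_\infty$ distance $2\delta$. Choose levels $t_k=\min f+k\tau$ for $0\le k\le K$, with $t_K=\max f$ and $\tau\le\varepsilon/2$.

Let $\mathcal C$ be the finite family of boxes in $X$ with corners in $\delta\mathbb Z^d$. For $C\in\mathcal C$, put $C^+=X\cap(C+[-\delta,\delta]^d)$.

We choose the constants from the last layer backwards. Set $\eta_3=\varepsilon/(2K\tau)$. Lemma 3.3 applied to $(\eta_3,|\mathcal C|)$ gives $\lambda_3$ and $\eta_2$. Applied to $(\eta_2,2d)$, it gives $\lambda_2$ and $\eta_1$. Finally, take $\lambda_1>0$ with $\sigma(-\lambda_1\delta)\le\eta_1$. Let $B\subseteq X$ be any box.

**Layer 1.** For each $C=\prod_i[a_i,b_i]\in\mathcal C$, use the $2d$ neurons

$$\sigma\big(\lambda_1(x_i-b_i-\delta)\big),\qquad \sigma\big(\lambda_1(a_i-\delta-x_i)\big).$$

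If $B\subseteq C$, all their intervals lie in $[0,\eta_1]$. If $B\cap C^+=\emptyset$, then $B$ and $C+[-\delta,\delta]^d$ are disjoint in some coordinate, so one of the intervals lies in $[1,\infty)$.

**Layer 2.** Let $h_C$ be the gate of Lemma 3.3 on these $2d$ neurons, with parameter $\lambda_2$. Then

$$B\subseteq C\ \Rightarrow\ [h_C]\subseteq[\tfrac12,1],\qquad B\cap C^+=\emptyset\ \Rightarrow\ [h_C]\subseteq[0,\eta_2].$$

**Layer 3.** For $1\le k\le K$, let $q_k$ be the gate with parameter $\lambda_3$ on those $h_C$ with $\max_{C^+}f<t_k$.

If $\min_Bf\ge t_k$, then $B$ misses every such $C^+$. If $\max_Bf+\varepsilon/2<t_k$, consider the smallest grid box $C\supseteq B$. Every point of $C^+$ is within $2\delta$ of $B$, so $h_C$ is an input of $q_k$. Hence $[q_k]\subseteq[0,1]$ always, and

$$t_k\le\min_Bf\ \Rightarrow\ [q_k]\subseteq[1-\eta_3,1],\qquad t_k>\max_Bf+\tfrac\varepsilon2\ \Rightarrow\ [q_k]\subseteq[0,\eta_3].\tag{1}$$

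**Output.** Set $N=t_0+\tau\sum_{k=1}^Kq_k$. By (1), the lower endpoint of the certificate is at least $\min_Bf-\tau-K\tau\eta_3\ge\min_Bf-\varepsilon$. The upper endpoint is at most $\max_Bf+\varepsilon/2+K\tau\eta_3=\max_Bf+\varepsilon$. ∎

### 3.3 Networks with two hidden layers

Write $P(B)=P_1(B)$ for the relaxed first layer, and $y(x)=(x,h^{(1)}(x))$ for its true state. Thus $y(x)\in P(B)$ whenever $x\in B$.

Different second-layer neurons may lose precision at different points of $P(B)$, and the number of neurons is unbounded. The first step is to find one point that detects a quarter of every such loss. In the language of convex geometry, we show that $P(B)$ has Minkowski asymmetry at most $3$, whatever the width.

**Lemma 3.4.** For each of the three certifiers and every box $B$, there is a point $y_B\in P(B)$ such that every non-negative concave function $\psi$ on $P(B)$ satisfies

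$$\sup_{P(B)}\psi\le4\,\psi(y_B).$$

*Proof.* Let $c$ be the centre of $B$. Set $y_B=(c,h^\circ)$, where $h_i^\circ=\frac12(s_i^-(c)+s_i^+(c))$. Given $y=(x,h)\in P(B)$, define

$$y'=(x',h')=\tfrac13(4y_B-y).$$

We claim that $y'\in P(B)$. The reflected point $x''=2c-x$ lies in $B$, and therefore so does $x'=\frac13(2c+x'')$. Concavity of $s_i^+$, the inequality $s_i^+\ge s_i^-$, and convexity of $s_i^-$ give

$$
\begin{aligned}
3s_i^+(x')&\ge2s_i^+(c)+s_i^-(x'')\\
&\ge2s_i^+(c)+2s_i^-(c)-s_i^-(x)\\
&\ge4h_i^\circ-h_i=3h_i'.
\end{aligned}
$$

Exchanging the roles of the two bounds gives $s_i^-(x')\le h_i'$, which proves the claim. Since $y_B=\frac14y+\frac34y'$, we obtain $\psi(y_B)\ge\frac14\psi(y)+\frac34\psi(y')\ge\frac14\psi(y)$. ∎

The second step is to find boxes that no relaxed first layer can separate linearly. Define

$$I_{-1}=[-7,-2],\qquad I_0=[-1,1],\qquad I_1=[2,7].$$

The cells $C_{ij}=I_i\times I_j$ form a $3\times3$ checkerboard. Call a cell *red* if $i+j$ is even, and *blue* otherwise. Give it the marked point $m_{ij}=(3i,3j)$ and the weight $\omega_{ij}=2^{-1-|i|-|j|}$. The weights of each colour sum to $1$.

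Finite point configurations that annihilate ridge functions in finitely many directions are classical (Braess and Pinkus, 1993). Using boxes in place of points lets one configuration handle every direction.

**Lemma 3.5.** For every $w\in\mathbb R^2$ there are finitely supported probability measures $\mu^w_{ij}$ on the intervals $w\cdot C_{ij}$, with means $w\cdot m_{ij}$, such that

$$\sum_{\rm red}\omega_{ij}\mu^w_{ij}=\sum_{\rm blue}\omega_{ij}\mu^w_{ij}.$$

*Proof.* The case $w=0$ is trivial. The configuration is invariant under sign changes and under exchanging the coordinates. After scaling, we may therefore assume that $w=(t,1)$ with $0\le t\le1$.

We take $\mu^w_{-i,-j}$ to be the mirror image of $\mu^w_{ij}$, so five cells need to be specified. Put $u=1+t$.

| Cell | Interval | Mean | Support if $t\le\frac12$ | Support if $t>\frac12$ |
|---|---|---|---|---|
| $C_{00}$, red | $[-1-t,\ 1+t]$ | $0$ | $\{-3t,3t\}$ | $\{-u,u\}$ |
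| $C_{11}$, red | $[2+2t,\ 7+7t]$ | $3+3t$ | $\{3+3t\}$ | $\{3u\}$ |
| $C_{-1,1}$, red | $[2-7t,\ 7-2t]$ | $3-3t$ | $\{3-3t\}$ | $\{-u,u\}$ |
| $C_{01}$, blue | $[2-t,\ 7+t]$ | $3$ | $\{3-3t,3+3t\}$ | $\{u,3u\}$ |
| $C_{10}$, blue | $[2t-1,\ 7t+1]$ | $3t$ | $\{3t\}$ | $\{u,3u\}$ |

In each case the support lies in the stated interval, and the mean lies in the convex hull of the support. These conditions are linear inequalities in $t$, so it suffices to check them at the endpoints of each range of $t$. The support and the mean determine the measure.

If $t\le\frac12$, both mixtures put mass $\frac14$ at each of $\pm3t$ and mass $\frac18$ at each of $\pm3\pm3t$. Masses are added when points coincide.

If $t>\frac12$, the red mixture puts mass $\frac38$ at each of $\pm u$ and mass $\frac18$ at each of $\pm3u$. The average of $\mu^w_{01}$ and $\mu^w_{10}$ is supported on $\{u,3u\}$ and has mean $3u/2$, so its masses are $\frac34$ and $\frac14$. The blue mixture consists of this average and its mirror image, each with weight $\frac12$. It therefore equals the red mixture. ∎

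**Lemma 3.6.** For every first layer on $\mathbb R^2$, relaxed by $\Delta$, there are points $y_{ij}\in P(C_{ij})$ with

$$\sum_{\rm red}\omega_{ij}y_{ij}=\sum_{\rm blue}\omega_{ij}y_{ij}=:y^*.\tag{2}$$

*Proof.* Let the input part of $y_{ij}$ be $m_{ij}$. For a neuron $\sigma(w\cdot x+b)$, let the corresponding coordinate be $\int\sigma(s+b)\,d\mu^w_{ij}(s)$. By Jensen's inequality, this number lies between the two envelopes evaluated at $w\cdot m_{ij}+b$. Thus $y_{ij}\in P(C_{ij})$.

The input parts of both sides of (2) are zero. The neuron coordinates agree by Lemma 3.5. ∎

In particular, no one-hidden-layer network is $\Delta$-certified to be positive on the blue cells and negative on the red cells, whatever its activations. To handle a second layer, we enlarge the cells until each colour is connected.

*Proof of Theorem 3.2(b).* It suffices to treat $X=[-8,8]^2$. For a general box, rescale the first two coordinates, let $f$ depend only on them, and fix the others.

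**The target.** Take the following eight red boxes:

$$[-1,\tfrac54]^2,\quad[\tfrac54,8]^2,\quad[-8,-2]\times[2,8],\quad[-8,-2]^2,\quad[2,8]\times[-8,-2],$$

$$[-8,8]\times\{8\},\quad\{-8\}\times[-8,8],\quad\{8\}\times[-8,8].$$

Take the following four blue boxes:

$$[-\tfrac32,1]\times[\tfrac32,7],\quad[-7,-\tfrac32]\times[-\tfrac32,\tfrac32],\quad[-\tfrac32,\tfrac32]\times[-7,-\tfrac32],\quad[\tfrac32,7]\times[-\tfrac32,1].$$

Every cell $C_{ij}$ lies in a box of its own colour. The red union is connected: the first two boxes share a corner, and the three segments link the four outer boxes. The blue union is connected because consecutive boxes in the list share a corner.

The two unions are at $\ell_\infty$ distance $\frac14$. Hence

$$f(x)=\min\{1,\ 4\operatorname{dist}_\infty(x,\text{red union})\}$$

equals $0$ on the red boxes and $1$ on the blue boxes.

Suppose that a network $N$ with two hidden layers is a $\Delta$-certified $\varepsilon$-approximation of $f$. Absorbing the output weights into the activations, write

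$$N(x)=F(y(x)),\qquad F(y)=G(y)+\sum_k\varphi_k(z_k(y)),$$

where $G$ and $z_k$ are affine and $\varphi_k$ is continuous. Let $\varphi^-_{k,B}$ and $\varphi^+_{k,B}$ be the convex and concave envelopes of $\varphi_k$ on $J_k(B)=z_k(P(B))$. Define

$$F_B^\pm(y)=G(y)+\sum_k\varphi^\pm_{k,B}(z_k(y)).$$

Then $F_B^-\le F\le F_B^+$ on $P(B)$, and $N^\Delta(B)=[\min_{P(B)}F_B^-,\ \max_{P(B)}F_B^+]$.

**Each box allows little total loss.** For each of the twelve boxes $B$, define a function on $J_k(B)$ by

$$\psi_{k,B}=\begin{cases}\varphi^+_{k,X}-\varphi^-_{k,B}&\text{if }B\text{ is blue},\\ \varphi^+_{k,B}-\varphi^-_{k,X}&\text{if }B\text{ is red}.\end{cases}$$

It is concave and non-negative. Let $e_k(B)$ be its supremum.

For a blue box, since $y_B\in P(B)\subseteq P(X)$,

$$\sum_k\psi_{k,B}(z_k(y_B))=F_X^+(y_B)-F_B^-(y_B)\le(1+\varepsilon)-(1-\varepsilon)=2\varepsilon.$$

For a red box, the same sum is $F_B^+(y_B)-F_X^-(y_B)\le\varepsilon-(-\varepsilon)=2\varepsilon$. Applying Lemma 3.4 to each $\psi_{k,B}\circ z_k$ gives, in both cases,

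$$\sum_ke_k(B)\le8\varepsilon.\tag{3}$$

**The gap at $y^*$ is small.** Take $y^*\in P(X)$ from (2), and put $v_k=z_k(y^*)$.

If two boxes share a point $x$, their intervals $J_k$ share the value $z_k(y(x))$. By connectedness, the union of $J_k(B)$ over the blue boxes is therefore an interval. It contains $z_k(y_{ij})$ for every blue cell, so it contains their weighted average $v_k$. The same holds for red.

Thus, for each $k$, there are a blue box $B$ and a red box $B'$ with $v_k\in J_k(B)\cap J_k(B')$. Consequently,

$$\varphi^+_{k,X}(v_k)-\varphi_k(v_k)\le e_k(B),\qquad \varphi_k(v_k)-\varphi^-_{k,X}(v_k)\le e_k(B').$$

The boxes may depend on $k$, so we bound $e_k(B)+e_k(B')$ by the sum of $e_k$ over all twelve boxes. Summing over $k$ and using (3),

$$F_X^+(y^*)-F_X^-(y^*)\le96\varepsilon.\tag{4}$$

**The gap at $y^*$ is large.** Each value $F(y_{ij})$ belongs to $N^\Delta(C_{ij})$. It is therefore at least $1-\varepsilon$ for blue cells and at most $\varepsilon$ for red cells. Since $F_X^+$ is concave and $F_X^-$ is convex, (2) gives

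$$F_X^+(y^*)\ge\sum_{\rm blue}\omega_{ij}F(y_{ij})\ge1-\varepsilon,\qquad F_X^-(y^*)\le\sum_{\rm red}\omega_{ij}F(y_{ij})\le\varepsilon.$$

Together with (4), this yields $1-2\varepsilon\le96\varepsilon$, that is, $\varepsilon\ge1/98$. ∎

## 4. Addressing convex activations

Theorem 3.2(b) leaves open whether two hidden layers could always achieve some small constant error. For ReLU they cannot. The obstruction below needs only one input and a certificate on a single box, such as one $\ell_\infty$ ball.

Write $\operatorname{TV}_S$ for total variation along a segment $S$, and $|I|$ for the length of an interval $I$.

### 4.1 Bounding oscillation by the certificate

**Theorem 4.1.** Let $N$ have two hidden layers, and let each activation be convex or concave. For every box $B$ and every segment $S\subseteq B$,

$$\operatorname{TV}_S(N)\le68\,|N^\star(B)|.$$

By changing the signs of outgoing weights, we may assume that all activations are convex. In this section, $P(B)$ refers to the certifier $\star$. We first treat a single ReLU placed on top of the first layer.

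**Lemma 4.2.** Let $z$ be affine, with $z\le U$ on $P(B)$ for some $U\ge0$. Then the function $x\mapsto\operatorname{ReLU}(z(y(x)))$ has total variation at most $4U$ along $S$.

*Proof.* Write $z(x,h)=\alpha(x)+\sum_iw_ih_i$, and let

$$z^+(x)=\alpha(x)+\sum_{w_i>0}w_is_i^+(x)+\sum_{w_i<0}w_is_i^-(x).$$

This is the largest value of $z$ over the points of $P(B)$ with input $x$. It is concave and at most $U$, so $v=U-z^+$ is convex and non-negative.

Since the activations are convex, the true value of neuron $i$ is $s_i^-(x)$. Hence

$$p(x):=z^+(x)-z(y(x))=\sum_{w_i>0}w_i\big(s_i^+(x)-s_i^-(x)\big)$$

is concave and non-negative. As $z(y(x))=U-v(x)-p(x)$, we have

$$\operatorname{ReLU}(z(y(x)))=\int_0^U\mathbf 1[v(x)\le\theta]\,\big(1-\mathbf 1[p(x)\ge U-\theta]\big)\,d\theta.$$

The sets $\{v\le\theta\}$ and $\{p\ge U-\theta\}$ are convex. On $S$, each integrand is thus the indicator of an interval with another interval removed. Its total variation is at most $4$, and integrating gives the claim. ∎

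*Proof of Theorem 4.1.* Put $D=|N^\star(B)|$. Write $N(x)=F(y(x))$, where $F=G+\sum_kc_k\,\sigma_k\circ z_k$ and $G$ is affine.

**Total curvature of layer 2.** Let $z_k(P(B))=[a_k,b_k]$, with midpoint $m_k$, and set

$$\gamma_k=\tfrac12\big(\sigma_k(a_k)+\sigma_k(b_k)\big)-\sigma_k(m_k).$$

The gap $\psi_k=s_k^+-\sigma_k\circ z_k$ is concave and non-negative on $P(B)$. At the midpoint of a minimiser and a maximiser of $z_k$, it is at least $\gamma_k$. Lemma 3.4 therefore gives $\gamma_k\le4\psi_k(y_B)$.

Above $y_B$, the relaxed second-layer variables range independently over intervals of lengths $\psi_k(y_B)$. Thus $\sum_k|c_k|\psi_k(y_B)\le D$, and

$$\sum_k|c_k|\gamma_k\le4D.\tag{5}$$

**Reduction to ReLU.** Let $\nu_k$ be the second derivative of $\sigma_k$ on $(a_k,b_k)$, a finite non-negative measure. On $[a_k,b_k]$,

$$\sigma_k(z)=\ell_k(z)+\int r_{k,\theta}(z)\,d\nu_k(\theta),\qquad r_{k,\theta}(z)=\begin{cases}\operatorname{ReLU}(\theta-z)&\theta<m_k,\\ \operatorname{ReLU}(z-\theta)&\theta\ge m_k,\end{cases}$$

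with $\ell_k$ affine. Each $r_{k,\theta}$ vanishes at $m_k$ and at one endpoint, and attains its maximum $U_{k,\theta}$ at the other endpoint. Substituting into the definition of $\gamma_k$ gives $\int U_{k,\theta}\,d\nu_k=2\gamma_k$.

On $P(B)$ we can now write $F=H+E$, where $H$ is affine and

$$E=\sum_kc_k\int r_{k,\theta}\circ z_k\,d\nu_k(\theta).$$

By (5), $\sum_k|c_k|\int U_{k,\theta}\,d\nu_k\le8D$. So the range of $E$ on $P(B)$ has length at most $8D$. Lemma 4.2 also gives $\operatorname{TV}_S(E\circ y)\le32D$.

**The affine part.** Since $F(P(B))\subseteq N^\star(B)$, the range of $H=F-E$ on $P(B)$ has length at most $9D$. Applying Lemma 4.2 to the non-negative affine function $H-\min_{P(B)}H$ gives $\operatorname{TV}_S(H\circ y)\le36D$. Adding the two bounds completes the proof. ∎

### 4.2 Consequences for certified approximation

Let $X$ be a box with non-empty interior in any dimension $d\ge1$. Let $f_n:X\to[0,1]$ be a sawtooth in $x_1$ with $n$ linear pieces, each running between $0$ and $1$.

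**Proposition 4.3.** Let $N$ be as in Theorem 4.1.

- If $|N-f_n|\le\varepsilon$ on $X$, then $|N^\star(X)|\ge n(1-2\varepsilon)/68$.
- If $N$ is a $\star$-certified $\varepsilon$-approximation of $f_n$, then $\varepsilon\ge\frac12-\frac{68}{n}$.

*Proof.* Along an edge of $X$ parallel to the first axis, $N$ has total variation at least $n(1-2\varepsilon)$. Theorem 4.1 gives the first claim. For the second, we may assume $\varepsilon\le\frac12$. Then $|N^\star(X)|\le1+2\varepsilon\le2$, so $n(1-2\varepsilon)\le136$. ∎

The constant network $\frac12$ already achieves $\varepsilon=\frac12$. The best certified error with two ReLU layers therefore tends to the trivial value as $n$ grows. With three ReLU layers, the error can be made arbitrarily small for every $n$, using only IBP.

The linear growth in the first claim is optimal. Up to a constant, $f_n$ is a signed sum of $n$ ramps $\operatorname{ReLU}(1-\operatorname{ReLU}(ax_1+b))$, the units that Baader et al. (2024) use for monotone functions. Each ramp has its IBP interval in $[0,1]$, so this exact representation has a certificate of length at most $n$.

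## 5. Conclusions and future works

For $d\ge2$ and monotone saturating activations, certified universal approximation needs exactly three hidden layers. The number is the same for every certifier between IBP and the optimal single-neuron relaxation. Alternating saturation attains it, and no other continuous activation can lower it. For ReLU the answer is three in every dimension, and a missing layer forces an unbounded overestimate of the output range.

Our lower bounds do not cover multi-neuron relaxations, semidefinite relaxations or branching. It would be interesting to know whether relaxing a bounded number of neurons jointly saves a layer in high dimension. We also do not know whether Theorem 3.2(b) extends to $\star$ for non-convex activations. The constants $98$ and $68$ have not been optimised.

## A. Appendix

Two cases from the table in Section 1 remain.

- **Appendix A.1** treats bounded activations with one input. It shows that the condition $d\ge2$ in Theorem 3.2(b) is necessary.
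- **Appendix A.2** extends the construction to GELU and SiLU.

### A.1 Bounded activations with one input

**Proposition A.1.** Let $d=1$, and let $\sigma$ be continuous, non-decreasing, non-constant and bounded. MLPs with two hidden layers are universal under IBP, and MLPs with one hidden layer are not.

*Proof.* Normalise so that $\sigma(-\infty)=0$ and $\sigma(+\infty)=1$. Take $t_k$, $\tau$ and $\eta_3$ as in the proof of Theorem 3.2(a).

The sets $A_k=\{f\le t_{k-1}\}$ and $A_k'=\{f\ge t_k\}$ are disjoint and compact. Only finitely many components of the complement of their union have one endpoint in each set. Placing a jump inside each such component gives a step function that equals $0$ on $A_k$ and $1$ on $A_k'$. It has the form $c+\sum_r\pm\mathbf 1[x>a_r]$, with every $a_r$ at positive distance from both sets.

Replace each indicator by $\sigma(\lambda(x-a_r))$, and call the result $g_k$. An interval $B$ contained in $A_k$ or $A_k'$ lies on one side of every $a_r$. For large $\lambda$, the IBP interval of $g_k$ therefore lies below $\frac14$ for all $B\subseteq A_k$, and above $\frac34$ for all $B\subseteq A_k'$.

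For large $\lambda'$, the neurons $q_k=\sigma(\lambda'(g_k-\frac12))$ then satisfy (1), because $\tau\le\varepsilon/2$. Their intervals always lie in $[0,1]$. The output layer from Theorem 3.2(a) completes the construction.

With one hidden layer, $N$ is a sum of monotone functions of $x$. The length of $N^{\rm IBP}(X)$ is the sum of their total variations, which is at least $\operatorname{TV}_X(N)$. A certified $\varepsilon$-approximation of $f_2$ would thus require $2(1-2\varepsilon)\le1+2\varepsilon$, that is, $\varepsilon\ge\frac16$. ∎

### A.2 Non-monotone activations

**Proposition A.2.** Theorem 3.2(a) also holds for every continuous $\sigma$ with $c=\sup_z|\sigma(z)-\operatorname{ReLU}(z)|<\infty$. This includes GELU and SiLU.

*Proof.* Take an IBP-certified $\varepsilon/2$-approximation with three ReLU layers. Replace each ReLU by $\sigma(\lambda z)/\lambda$, which differs from it by at most $c/\lambda$ everywhere. The scalings can be absorbed into the weights.

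Let $E_l$ be the largest change in an interval endpoint at hidden layer $l$, over all input boxes. Then $E_0=0$ and

$$E_l\le\|W^{(l)}\|_{\infty\to\infty}E_{l-1}+c/\lambda,$$

where $W^{(l)}$ is the original weight matrix. For large $\lambda$, the endpoints of every certificate therefore move by at most $\varepsilon/2$. ∎
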